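\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
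\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The worst-case gap of the affine dual in\\ Unbalanced Non-commutative Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gerolin and Monina bounded entropy regularized Unbalanced Non-commutative Optimal Transport from below by a Kantorovich dual functional that is affine in the marginals. We determine how much this weak duality can lose, for positive definite marginals in finite dimension. For every non-scalar cost, the inequality is strict for almost all marginals. We express the gap as a ratio of masses and compute its worst case within a factor of $56$, uniformly in the dimensions, the oscillations of the cost and the regularization parameters. When only the dimensions are prescribed, we find the worst case exactly. When only the oscillations are prescribed, it is finite, and we find its exact asymptotics as they tend to infinity. The leading coefficient is governed by
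\[
\kappa=\frac{e^2}{4\pi^2}\,\min_{\lambda>0}\int_0^\infty e^{\lambda y(1-y)}\dd y\approx 0.318 .
\]
The same constant is asymptotically optimal in a reverse form of the Carlen--Lieb refinement of the Golden--Thompson inequality.
\end{abstract}

\section{Introduction}

Let $\rho_1$ and $\rho_2$ be positive definite operators on finite-dimensional complex Hilbert spaces $\cH_1$ and $\cH_2$, let $C$ belong to the space $\rmH(\cH_1\otimes\cH_2)$ of Hermitian operators, and fix $\ep,\tau_1,\tau_2>0$. Gerolin and Monina \cite{GM} introduced the transport problem
\begin{equation}\label{primal}
\sP=\inf_{\Gamma\ge0}\cF(\Gamma),\qquad
\cF(\Gamma)=\Tr[C\Gamma]+\ep\Tr[\Gamma(\log\Gamma-\Id)]+\sum_{i=1}^2\tau_i\,\cE[\Gamma_i|\rho_i],
\end{equation}
where $\Gamma_i$ is the marginal of $\Gamma$ on $\cH_i$ and $\cE[\gamma|\rho]=\Tr[\gamma(\log\gamma-\log\rho-\Id)+\rho]$. It relaxes the marginal constraints of the problem studied in \cite{FGP}. Their weak duality theorem \cite[Theorem 3.2]{GM} states that $\sP\ge\sA$, where $\sA$ is the supremum over $U_i\in\rmH(\cH_i)$ of
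\begin{equation}\label{dual}
\cD(U_1,U_2)=\sum_{i=1}^2\tau_i\Tr\big[(\Id-e^{-U_i/\tau_i})\rho_i\big]-\ep\Tr\exp\Big(\frac{U_1\oplus U_2-C}{\ep}\Big),
\end{equation}
and $U_1\oplus U_2=U_1\otimes\Id+\Id\otimes U_2$. We call \eqref{dual} the \emph{affine dual}, since the marginals enter it only through the expectations of two observables.

For positive measures the corresponding duality has no gap; see Liero, Mielke and Savar\'e \cite{LMS}, Chizat, Peyr\'e, Schmitzer and Vialard \cite{CPSV}, and \cite[Section 2]{GM}. For matrices, Caputo, Gerolin, Monina and Portinale \cite{CGMP} obtained strong duality for another functional, in which $\Tr[e^{-U_i/\tau_i}\rho_i]$ is replaced by the nonlinear term $\Tr\exp(\log\rho_i-U_i/\tau_i)$, and they pointed out that the two terms differ in general. To our knowledge, the difference between the two optimal values has not been determined.

This note answers the question of how far the inequality $\sP\ge\sA$ can be reversed. Put
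\begin{equation}\label{ratio}
T=\ep+\tau_1+\tau_2,\qquad M=\tau_1\Tr\rho_1+\tau_2\Tr\rho_2,\qquad R=\frac{M-\sA}{M-\sP}.
\end{equation}
We will see that $R\ge1$ is the ratio of the masses of the plans selected by the two problems, and that the minimizer $\Gamma^\star$ of \eqref{primal} satisfies
\[
\sP-\sA=T\,(R-1)\Tr\Gamma^\star .
\]
The ratio $R$ is unchanged when the marginals are rescaled or a scalar is added to $C$. One may therefore always arrange that $\rho_1$, $\rho_2$ and $\Gamma^\star$ have trace one.

We write $\osc C=\lambda_{\max}(C)-\lambda_{\min}(C)$, and measure the cost by the partial oscillation
\[
\osc_1C=\min\{L\ge0 \ :\ 0\le C-\Id\otimes B\le L\,\Id\ \text{ for some }B\in\rmH(\cH_2)\}
\]
and its mirror image $\osc_2C$. These are the quantities behind the quantum Lipschitz constant of \cite{DMTL}. Both are at most $\osc C\le2\|C\|$. For a diagonal cost $c(x,y)$, the first is the largest oscillation of $c(\cdot,y)$. For $d_i\in\N\cup\{\infty\}$ and $L_i\in[0,\infty]$, let
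\[
R^*(d_1,d_2;L_1,L_2)=\sup\{R\ :\ \dim\cH_i\le d_i,\ \osc_iC\le L_i,\ \rho_i>0,\ i=1,2\}.
\]
The value $\infty$ removes the corresponding restriction; the spaces are always finite-dimensional.

\medskip
\noindent\textbf{Main contributions:}
(i) We show that $\sP=\sA$ exactly when each $\Gamma_i^\star$ commutes with $\rho_i$, and that for every non-scalar cost this fails for almost all marginals (Theorem \ref{thm:strict}). No other basis-independent choice of the affine terms in \eqref{dual} gives a better bound valid for all data (Proposition \ref{prop:best}).
(ii) Our main result, Theorem \ref{thm:main}, states that for all values of the parameters
\[
\frac1{56}\prod_{i=1}^2\min\Big\{d_i,\,4+\frac{L_i}{\tau_i}\Big\}^{\tau_i/T}
\le R^*(d_1,d_2;L_1,L_2)\le
\prod_{i=1}^2\min\Big\{d_i,\,4+\frac{L_i}{\tau_i}\Big\}^{\tau_i/T}.
\]
It also gives the sharp constants at the two extremes:
\[
R^*(d_1,d_2;\infty,\infty)=d_1^{\tau_1/T}d_2^{\tau_2/T},\qquad
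R^*(\infty,\infty;L_1,L_2)\sim\prod_{i=1}^2\Big(\frac{\kappa L_i}{\tau_i}\Big)^{\tau_i/T}.
\]
The second formula holds as $L_1,L_2\to\infty$ with $\ep,\tau_1,\tau_2$ fixed, and
\begin{equation}\label{kappa}
\kappa=\frac{e^2}{4\pi^2}\min_{\lambda>0}Z(\lambda),\qquad Z(\lambda)=\int_0^\infty e^{\lambda y(1-y)}\dd y .
\end{equation}
(iii) We deduce that the affine dual on $n$ copies determines the primal value as $n\to\infty$, with a dimension-free rate (Corollary \ref{cor:copies}). We also prove that
\[
\inf_{K'\ge K}\Tr[e^He^{K'}]\le(4+\osc K)\Tr e^{H+K}
\]
for all Hermitian matrices $H,K$, and that the best dimension-free factor is asymptotic to $\kappa\osc K$ as $\osc K\to\infty$ (Corollary \ref{cor:GT}). The left-hand side is equivalent to the quantity with which Carlen and Lieb \cite{CL} refined the Golden--Thompson inequality. For $K'=K$, the reverse inequality of Bourin and Seo \cite{BS} involves the Specht ratio, which grows exponentially in $\osc K$.

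\medskip
\noindent\textbf{Methodology and organization of the paper:}
Section \ref{sec:dual} identifies $\sA$ with the transport problem penalized by the measured relative entropy of Donald \cite{Don}, through the variational formula of Petz and of Berta, Fawzi and Tomamichel \cite{BFT}. The upper bound in terms of the dimensions then follows from the pinching argument of Hiai and Petz \cite{HP}. Section \ref{sec:defect} contains the dimension-free estimates. As in Kosaki's formula \cite{Kos}, we write the logarithm as an integral of resolvents and bound these by test vectors. One Fourier multiplier, together with its reciprocal, provides the optimal test vectors for the upper and the lower bound. Section \ref{sec:worst} constructs the extremal costs and proves the main theorem and its corollaries.

\section{The affine dual problem}\label{sec:dual}

In this section the data $\ep,\tau_i,\cH_i,\rho_i,C$ are as in \eqref{primal}. By a state we mean a density matrix. The symbol $\Ent$ denotes the von Neumann entropy of a state, the Shannon entropy of a probability vector, or the differential entropy of a probability density.

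\subsection{Relative entropies and normalization}

For a state $\gamma$ and an operator $\rho\ge0$ with $\ker\rho\subset\ker\gamma$, let $D(\gamma\|\rho)=\Tr[\gamma(\log\gamma-\log\rho)]$. This function is jointly convex \cite{Lin}. For $\rho>0$, the \emph{measured relative entropy} and the \emph{entropy defect} are
\begin{equation}\label{measured}
\wh D(\gamma\|\rho)=\sup_{B>0}\big\{\Tr[\gamma\log B]+1-\Tr[\rho B]\big\},\qquad
\Delta(\gamma\|\rho)=D(\gamma\|\rho)-\wh D(\gamma\|\rho).
\end{equation}
We recall from \cite[Lemma 1, Theorem 2, (41) and Proposition 5]{BFT} that $\wh D$ is the supremum, over all measurements, of the classical relative entropy of the outcomes, that $\Delta\ge0$, and that for $\gamma>0$ one has $\Delta(\gamma\|\rho)=0$ if and only if $[\gamma,\rho]=0$.

The defect is invariant under $\rho\mapsto c\rho$ for $c>0$. If we measure in an eigenbasis of $\rho$ and let $\gamma^{\rm diag}$ be the diagonal part of $\gamma$ in that basis, we obtain the pinching bound
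\begin{equation}\label{pinch}
\Delta(\gamma\|\rho)\le\Ent(\gamma^{\rm diag})-\Ent(\gamma)\le\log\dim\cH .
\end{equation}

For a state $\omega$ on $\cH_1\otimes\cH_2$, define
\[
J(\omega)=\Tr[C\omega]-\ep\Ent(\omega)+\sum_{i=1}^2\tau_iD(\omega_i\|\rho_i),
\]
and let $\wh J$ be the same expression with $\wh D$ in place of $D$. We denote their infima over states by $\Phi$ and $\wh\Phi$. The first lemma collects known facts about the primal problem (cf.\ \cite{GM,CGMP}).

\begin{lemma}\label{lem:primal}
Problem \eqref{primal} has a unique minimizer $\Gamma^\star=e^{-\Phi/T}\omega^\star$, where $\omega^\star$ minimizes $J$, and $\sP=M-Te^{-\Phi/T}$. Moreover, $\Gamma^\star$ is the unique positive definite solution of
\begin{equation}\label{EL}
\Gamma=\exp\Big(\frac{U_1\oplus U_2-C}{\ep}\Big),\qquad U_i=\tau_i(\log\rho_i-\log\Gamma_i).
\end{equation}
\end{lemma}

\begin{proof}
The functional $J$ is continuous and strictly convex on the compact set of states. For $m\ge0$ and a state $\omega$,
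\[
\cF(m\omega)=M+mJ(\omega)+Tm(\log m-1).
\]
The minimum in $m$ is attained at $m=e^{-J(\omega)/T}$, which proves the first assertion.

At a singular $\Gamma$, the right derivative of the entropy term in the direction $\Id$ is $-\infty$. The other terms are finite and convex, so their right derivatives are less than $+\infty$. Hence $\Gamma^\star>0$. On positive definite operators, \eqref{EL} says that the gradient of the convex function $\cF$ vanishes.
\end{proof}

\subsection{The value of the affine dual}

For $B>0$, let
\[
\Lambda_B(X)=\int_0^\infty(B+t)^{-1}X(B+t)^{-1}\dd t
\]
be the derivative of the logarithm at $B$. This linear map is self-adjoint for the trace pairing, and it satisfies $\Lambda_B(B)=\Id$ and $\Lambda_{cB}=c^{-1}\Lambda_B$.

\begin{proposition}[The affine dual solves the measured problem]\label{prop:dual}
The supremum $\sA$ is attained, and $\sA=M-Te^{-\wh\Phi/T}$. There are a minimizer $\wh\omega>0$ of $\wh J$ and operators $Y_i\in\rmH(\cH_i)$ such that
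\begin{gather}
C+\ep\log\wh\omega+\tau_1Y_1\oplus\tau_2Y_2=\wh\Phi\,\Id,\label{opt1}\\
\rho_i=\Lambda_{e^{Y_i}}(\wh\omega_i),\qquad \Tr[\rho_ie^{Y_i}]=1,\qquad \wh D(\wh\omega_i\|\rho_i)=\Tr[\wh\omega_iY_i].\label{opt2}
\end{gather}
Consequently,
\begin{equation}\label{sandwich}
0\le\sum_{i=1}^2\tau_i\Delta(\omega^\star_i\|\rho_i)\ \le\ T\log R=\Phi-\wh\Phi\ \le\ \sum_{i=1}^2\tau_i\Delta(\wh\omega_i\|\rho_i).
\end{equation}
\end{proposition}

\begin{proof}
The difference $M-\cD$ is a sum of three positive terms, each of which is bounded on a superlevel set of $\cD$. Since $\rho_i>0$, the first two bound $U_1$ and $U_2$ from below. The third bounds $\lambda_{\max}(U_1)+\lambda_{\max}(U_2)$ from above. Thus a maximizer $(U_1,U_2)$ exists.

Set $B_i=e^{-U_i/\tau_i}$, $\wh\Gamma=\exp((U_1\oplus U_2-C)/\ep)$ and $m=\Tr\wh\Gamma$. Differentiation of $\cD$ with respect to $B_i$ gives $\rho_i=\Lambda_{B_i}(\wh\Gamma_i)$. Therefore $\Tr[\rho_iB_i]=m$ and $\sA=M-Tm$.

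Now put $\wh\omega=\wh\Gamma/m$ and $Y_i=\log(B_i/m)$. The first two identities in \eqref{opt2} follow, and so does \eqref{opt1} with $-T\log m$ in place of $\wh\Phi$. Choosing $B=e^{Y_i}$ in \eqref{measured} shows that $\wh D(\gamma\|\rho_i)\ge\Tr[\gamma Y_i]$ for every state $\gamma$. Equality holds for $\gamma=\wh\omega_i$, because $e^{Y_i}$ is then a critical point of the concave function in \eqref{measured}. Hence
\[
\wh J(\omega)\ge\Tr\big[\omega(C+\ep\log\omega+\tau_1Y_1\oplus\tau_2Y_2)\big]=-T\log m+\ep D(\omega\|\wh\omega),
\]
with equality at $\omega=\wh\omega$. This shows that $\wh\omega$ minimizes $\wh J$ and that $\wh\Phi=-T\log m$. Finally, \eqref{sandwich} is the chain $J(\omega^\star)-\wh J(\omega^\star)\le\Phi-\wh\Phi\le J(\wh\omega)-\wh J(\wh\omega)$.
\end{proof}

In particular, $R=\Tr\wh\Gamma/\Tr\Gamma^\star$. Rescaling a marginal or adding a scalar to $C$ adds the same constant to $J$ and $\wh J$, which explains the invariance of $R$.

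\begin{remark}
The proof of weak duality in \cite{GM} treats $U\mapsto\Tr[(e^U-\Id)\rho]$ as a convex function whose Legendre transform is $\cE[\,\cdot\,|\rho]$. In general this function is not convex, since the exponential is not operator convex, and its transform is the measured version of $\cE$. We do not use that argument. The inequality $\sP\ge\sA$ itself is correct, and it is contained in \eqref{sandwich}.
\end{remark}

\subsection{Failure of strong duality}

We first characterize the data for which there is no gap. The equality case of \cite{BFT} has been used in a similar way for the umlaut information in \cite{KJJ}.

\begin{theorem}[Generic strictness]\label{thm:strict}
Let $\ep,\tau_1,\tau_2>0$, let $\cH_1,\cH_2$ be finite-dimensional, and let $C\in\rmH(\cH_1\otimes\cH_2)$.
\begin{itemize}
\item[(i)] For $\rho_1,\rho_2>0$, one has $\sP=\sA$ if and only if $[\Gamma^\star_i,\rho_i]=0$ for $i=1,2$.
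\item[(ii)] If $C$ is a multiple of the identity, then $\sP=\sA$ for all $\rho_1,\rho_2>0$. Otherwise $\sP>\sA$ for Lebesgue almost every pair $\rho_1,\rho_2>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $\sP=\sA$, then $\Delta(\omega_i^\star\|\rho_i)=0$ by \eqref{sandwich}. Since $\omega_i^\star>0$, it commutes with $\rho_i$. Conversely, if the commutators vanish, the potentials in \eqref{EL} satisfy $\Tr[e^{-U_i/\tau_i}\rho_i]=\Tr\Gamma^\star$. Then $\cD(U_1,U_2)=M-T\Tr\Gamma^\star=\sP$.

(ii) For $U=(U_1,U_2)$, define
\[
\Gamma(U)=\exp\Big(\frac{U_1\oplus U_2-C}{\ep}\Big),\qquad \rho_i(U)=\exp\big(\log\Gamma(U)_i+U_i/\tau_i\big).
\]
By Lemma \ref{lem:primal}, the smooth map $U\mapsto(\rho_1(U),\rho_2(U))$ is onto the set of positive definite pairs, and $\Gamma(U)$ is the minimizer for the pair $(\rho_1(U),\rho_2(U))$. By (i), the pairs without a gap form the image of
\[
\mathcal N=\{U\ :\ [\Gamma(U)_i,U_i]=0,\ i=1,2\}.
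\]
If $C$ is scalar, then $\mathcal N$ is the whole space. In general $\mathcal N$ is the zero set of a real analytic map, so it is either the whole space or a null set. In the second case its image is null too, because the source and the target have the same dimension.

It remains to show that $C$ is scalar when $\mathcal N$ is the whole space. For Hermitian $H$, the derivative of $\Tr\Gamma(U)$ in the direction $(i[H,U_1],0)$ is $\ep^{-1}\Tr[iH[U_1,\Gamma(U)_1]]=0$, and likewise in the second variable. Unitary groups are connected, so $\Tr\Gamma(U)$ depends only on the spectra of $U_1$ and $U_2$.

Take unit vectors $a_i\in\cH_i$ and $U_i=-n(\Id-\proj{a_i})$. As $n\to\infty$, the lowest eigenvalue of $C-U_1\oplus U_2$ tends to $c=\langle a_1\otimes a_2,C\,a_1\otimes a_2\rangle$, and the others tend to $+\infty$. Thus $\Tr\Gamma(U)\to e^{-c/\ep}$, and $c$ does not depend on $a_1,a_2$. The projections onto product vectors span $\rmH(\cH_1\otimes\cH_2)$, whence $C=c\,\Id$.
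\end{proof}

The next proposition shows that the gap cannot be reduced by choosing other observables in \eqref{dual}. Its commutation hypothesis holds for every unitarily covariant map, as one sees by conjugating with $e^{itU}$.

\begin{proposition}[Optimality among affine marginal terms]\label{prop:best}
Fix $\ep,\tau_1,\tau_2>0$ and the spaces $\cH_1,\cH_2$. Let $\varphi_i:\rmH(\cH_i)\to\rmH(\cH_i)$ be maps with $[\varphi_i(U),U]=0$ for all $U$. Suppose that
\[
\widetilde\cD(U_1,U_2)=\sum_{i=1}^2\Tr[\varphi_i(U_i)\rho_i]-\ep\Tr\exp\Big(\frac{U_1\oplus U_2-C}{\ep}\Big)\le\sP
\]
for all Hermitian $U_1,U_2,C$ and all $\rho_1,\rho_2>0$. Then $\sup\widetilde\cD\le\sA$ for all such $C,\rho_1,\rho_2$.
\end{proposition}

\begin{proof}
Fix $U_1,U_2$. Let $a_i$ be a common unit eigenvector of $U_i$ and $\varphi_i(U_i)$, with eigenvalues $u_i$ and $f_i$, and let $\Pi=\proj{a_1\otimes a_2}$. For $r_1,r_2>0$, apply $\widetilde\cD(U_1,U_2)\le\cF(\Pi)$ to the data
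\[
C=U_1\oplus U_2+n(\Id-\Pi),\qquad\rho_i=r_i\proj{a_i}+\tfrac1n(\Id-\proj{a_i}).
\]
In the limit $n\to\infty$ we obtain
\[
r_1f_1+r_2f_2\le\sum_{i=1}^2\big(u_i+\tau_i(r_i-1-\log r_i)\big).
\]
Letting $r_i\to\infty$ shows that $f_i<\tau_i$, so $f_i=\tau_i(1-e^{-u_i'/\tau_i})$ for some $u_i'\in\R$. The choice $r_i=e^{u_i'/\tau_i}$ then gives $u_1'+u_2'\le u_1+u_2$.

Letting $a_1$ and $a_2$ range over common eigenbases, we conclude that $\varphi_i(U_i)=\tau_i(\Id-e^{-U_i'/\tau_i})$ with $U_1'\oplus U_2'\le U_1\oplus U_2$. Since $\Tr\exp$ is monotone, $\widetilde\cD(U_1,U_2)\le\cD(U_1',U_2')$ for all data.
\end{proof}

\section{Estimates for the entropy defect}\label{sec:defect}

In view of \eqref{sandwich}, we need sharp bounds on $\Delta$. They rest on two elementary formulas. For $\lambda>0$,
\begin{equation}\label{logint}
-\log\lambda=\int_\R\Big(\frac1{1+\lambda e^r}-\one_{\{r<0\}}\Big)\dd r .
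\end{equation}
If $S$ is a bounded operator from a Hilbert space into $\cH$ and $\psi\in\cH$, then completing the square gives
\begin{equation}\label{square}
\big\langle\psi,(\Id+e^rSS^*)^{-1}\psi\big\rangle=\min_g\big\{e^{-r}\|g\|^2+\|\psi-Sg\|^2\big\}.
\end{equation}
We will choose the test vectors $g$, for all $r$, by translating a single function on the real line.

\subsection{Test profiles}

For a function $F$ on $\R$, we put $b_F(x)=|1-F(x)|^2-\one_{\{x>0\}}$.

\begin{definition}[Profiles]
An \emph{upper profile} is a function
\[
F(x)=\int_0^\infty\frac{f(t)}{e^x+t}\dd t,\qquad f\in L^2(0,\infty),
\]
such that $b_F\in L^1(\R)$. A \emph{lower profile} is a real function $E$ such that $b_E\in L^1(\R)$ and $e^{x/2}E(x)\in L^2(\R)$. The autocorrelation of the latter function is denoted by
\[
\Theta_E(s)=\int_\R e^{y+s/2}E(y)E(y+s)\dd y .
\]
\end{definition}

The following profiles suffice for the non-asymptotic bounds.

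\begin{lemma}[Elementary profiles]\label{lem:simple}
\begin{itemize}
\item[(a)] There is an upper profile with $\|f\|_2^2=1/3$, $\int b_F\le-1$ and $\|b_F\|_1=2$.
\item[(b)] The function $E_0(x)=1/(1+e^x)$ is a lower profile with $\int b_{E_0}=-1$, $\Theta_{E_0}(s)=\frac{s/2}{\sinh(s/2)}$ and $\int\Theta_{E_0}=\pi^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We start with (b). Since $E_0(1-E_0)=-E_0'$, we have $\int E_0(1-E_0)=1$. The function $1-E_0-\one_{\{x>0\}}$ is integrable and odd away from $0$, so $\int b_{E_0}=-1$. The substitution $t=e^y$ gives
\[
\Theta_{E_0}(s)=e^{s/2}\int_0^\infty\frac{\dd t}{(1+t)(1+e^st)}=\frac{s/2}{\sinh(s/2)},
\]
and $\int\Theta_{E_0}=(\int e^{x/2}E_0)^2=\pi^2$.

For (a), take $f(t)=t/(1+t)^2$. Then $\|f\|_2^2=1/3$ and
\[
1-F(x)=\int_0^\infty\frac{e^x}{e^x+t}\,\frac{\dd t}{(1+t)^2}.
\]
This is the distribution function of the sum $\xi$ of two independent random variables with distribution function $1-E_0$. These are symmetric, so $\mathbb E|\xi|=2\int E_0(1-E_0)=2$. If $\xi'$ is an independent copy of $\xi$, then $(1-F)^2$ is the distribution function of $\max(\xi,\xi')$. By symmetry and Jensen's inequality,
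\[
\|b_F\|_1=\mathbb E|\max(\xi,\xi')|=\mathbb E|\xi|=2,\qquad
\int b_F=-\tfrac12\mathbb E|\xi-\xi'|\le-\tfrac12\mathbb E|\xi|=-1.\qedhere
\]
\end{proof}

The sharp constant comes from a second pair of profiles. We write $\hat g(p)=\int g(x)e^{-ipx}\dd x$ for the Fourier transform of a function on $\R$, and set
\[
k_0=\log\frac{4\pi^2}{e^2}.
\]
The weight $\cosh^{-2}(\pi p)$ that appears in the construction is familiar from the Fourier representation of $\Lambda_B$ in \cite{SBT}.

\begin{lemma}[Extremal profiles]\label{lem:extremal}
\begin{itemize}
\item[(a)] There is an upper profile with $\|f\|_2=1$ and $\int b_F=-k_0-1$.
\item[(b)] For every $\eta>0$ there is a lower profile with $\int b_E\le k_0-1$ and
\[
\Theta_E(s)=e^{\eta/2}(8\pi\eta)^{-1/2}e^{-s^2/(8\eta)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a multiplier.} On the strip $|\mathrm{Im}\,z|<1$, define the holomorphic functions
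\[
k(z)=\log(4\pi^2)-2\pi z\coth(\pi z),\qquad u(z)=\exp\Big(-i\int_0^zk(\zeta)\dd\zeta\Big).
\]
The function $k$ is even and real on $\R$, and $k(0)=k_0$. Hence $|u(p)|=1$ and $u(-p)=\overline{u(p)}$ for real $p$, and
\[
\log|u(p+iy)|^2=\int_{-y}^yk(p+is)\dd s .
\]
Since $k(p+is)=-2\pi|p|+O(1)$ for $|s|\le1/2$, we have $\log|u(p+iy)|=-2\pi|p|y+O(1)$ for $0\le y\le1/2$.

For $y=1/2$ the integral can be computed. Its derivative in $p$ is
\[
-i\big(k(p+i/2)-k(p-i/2)\big)=-2\pi\tanh(\pi p).
\]
Its value at $p=0$ is $\log(4\pi^2)-\frac4\pi\int_0^{\pi/2}t\cot t\dd t=\log\pi^2$, because $\int_0^{\pi/2}t\cot t\dd t=\frac\pi2\log2$. Therefore
\begin{equation}\label{modulus}
|u(p+i/2)|=\frac{\pi}{\cosh(\pi p)}.
\end{equation}

\emph{Step 2: the associated functions.} Let $v$ be either $u$ or $z\mapsto e^{-\eta z^2}/u(z)$. In both cases $v$ is bounded for $0\le\mathrm{Im}\,z\le1/2$, and its derivatives on $\R$ grow at most polynomially. Define $\chi$ and $F_v$ by
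\[
\hat\chi(p)=v(p)\frac{\pi p}{\sinh(\pi p)},\qquad F_v(x)=\int_x^\infty\chi(y)\dd y .
\]
Then $\chi$ is a real Schwartz function with $\int\chi=1$ and $\int x\chi=iv'(0)$. In the inversion formula for $\chi$, move the contour to $\R+i/2$, and then integrate over $(x,\infty)$. Since $\sinh\pi(p+i/2)=i\cosh(\pi p)$, the result is
\begin{equation}\label{shifted}
e^{x/2}F_v(x)=\frac1{2\pi}\int_\R e^{ipx}\,v(p+i/2)\,\frac{\pi}{\cosh(\pi p)}\dd p .
\end{equation}
Next, $b_{F_v}=(1-F_v-\one_{\{x>0\}})-F_v(1-F_v)$, and both terms are integrable. By Fubini's theorem and the identity $|x|=\frac1\pi\int_\R p^{-2}(1-\cos px)\dd p$,
\begin{equation}\label{bint}
\begin{aligned}
\int b_{F_v}&=-\int x\chi(x)\dd x-\frac12\iint|x-y|\chi(x)\chi(y)\dd x\dd y\\
&=-iv'(0)-\frac1{2\pi}\int_\R\frac{1-|\hat\chi(p)|^2}{p^2}\dd p .
\end{aligned}
\end{equation}
This computation also applies to $v=1$, for which $F_v=E_0$. By Lemma \ref{lem:simple}(b), the quantity $\frac1{2\pi}\int p^{-2}(1-|\hat\chi|^2)$ therefore equals $1$ whenever $|v|=1$ on $\R$, and it is at least $1$ whenever $|v|\le1$ on $\R$.

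\emph{Step 3: proof of (a).} Take $v=u$. Then $iv'(0)=k_0$, so $\int b_{F_u}=-k_0-1$. Let $\tilde f$ be the function with Fourier transform $u(p+i/2)$, and put $f(t)=t^{-1/2}\tilde f(\log t)$. By \eqref{modulus} and Plancherel's theorem,
\[
\|f\|_2^2=\|\tilde f\|_2^2=\frac1{2\pi}\int_\R\frac{\pi^2}{\cosh^2(\pi p)}\dd p=1 .
\]
The Fourier transform of $1/(2\cosh(x/2))$ is $\pi/\cosh(\pi p)$. Hence \eqref{shifted} gives
\[
e^{x/2}F_u(x)=\int_\R\frac{\tilde f(y)}{2\cosh((x-y)/2)}\dd y=e^{x/2}\int_0^\infty\frac{f(t)}{e^x+t}\dd t,
\]
and $F=F_u$ is the required upper profile.

\emph{Step 4: proof of (b).} Take $v(z)=e^{-\eta z^2}/u(z)$ and $E=F_v$. Now $iv'(0)=-k_0$ and $|v|\le1$ on $\R$, so \eqref{bint} gives $\int b_E\le k_0-1$. By \eqref{modulus} and \eqref{shifted}, the function $e^{x/2}E(x)$ is in $L^2$, and its Fourier transform has squared modulus $e^{\eta/2-2\eta p^2}$. This is the Fourier transform of $\Theta_E$, and inversion gives the stated formula.
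\end{proof}

\subsection{Upper bounds}

The relation $\rho_i=\Lambda_{e^{Y_i}}(\wh\omega_i)$ in \eqref{opt2} is linear in the state. Joint convexity will therefore reduce our problem to the following estimate for pure states.

\begin{lemma}\label{lem:pure}
Let $\cH$ be finite-dimensional, let $Y\in\rmH(\cH)$, let $\psi$ be a unit vector, and put $\rho=\Lambda_{e^Y}(\proj\psi)$. Let $F$ be an upper profile, and let $\phi:\R\to\R$ be $\delta$-Lipschitz with $\delta<1$ and $\int e^{-\phi}<\infty$. Then
\[
D(\proj\psi\,\|\,\rho)-\langle\psi,Y\psi\rangle\le\langle\psi,\phi(Y)\psi\rangle+\|f\|_2^2\int e^{-\phi}+\int b_F+\delta\|b_F\|_1 .
\]
\end{lemma}

\begin{proof}
Define $S:L^2(0,\infty)\to\cH$ by $Sg=\int_0^\infty g(t)(e^Y+t)^{-1}\psi\dd t$, so that $\rho=SS^*$. The range of $S$ is spanned by the vectors $(e^Y+t)^{-1}\psi$, and hence contains $\psi=\lim_{t\to\infty}t(e^Y+t)^{-1}\psi$. By \eqref{logint},
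\[
D(\proj\psi\,\|\,\rho)=\int_\R\Big(\langle\psi,(\Id+e^r\rho)^{-1}\psi\rangle-\one_{\{r<0\}}\Big)\dd r .
\]
Substitute $r=r(a)=a+\phi(a)$, which is an increasing bi-Lipschitz bijection of $\R$. In \eqref{square}, choose $g(t)=f(e^{-a}t)$. Then $\|g\|_2^2=e^a\|f\|_2^2$ and $Sg=F(Y-a)\psi$. If $\mu$ is the spectral distribution of $Y$ in $\psi$, the integrand is thus at most
\[
e^{-\phi(a)}\|f\|_2^2+\int\Big(b_F(x-a)+\one_{\{a<x\}}-\one_{\{r(a)<0\}}\Big)\dd\mu(x).
\]
We integrate this against $\mathrm dr=(1+\phi'(a))\dd a$. The first term contributes $\|f\|_2^2\int e^{-\phi}$, since $e^{-\phi}$ vanishes at infinity and so $\int\phi'e^{-\phi}=0$. For each $x$, the term $b_F(x-a)$ contributes at most $\int b_F+\delta\|b_F\|_1$. The difference of the two indicators contributes $r(x)=x+\phi(x)$. Averaging over the finitely supported measure $\mu$ proves the lemma.
\end{proof}

In the classical theory, a bounded cost gives $L^\infty$ bounds on the potentials \cite[Proposition 2.2]{GM}. Here we use instead two moment bounds for $Y_i$, which hold after a separate shift in each pure component of $\wh\omega_i$.

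\begin{lemma}[A priori estimate]\label{lem:apriori}
Let $\wh\omega$ and $Y_i$ be as in Proposition \ref{prop:dual}. Fix $i\in\{1,2\}$ and suppose that $\osc_iC\le\tau_i\ell$. Then there are a finite convex decomposition $\wh\omega_i=\sum_\alpha\pi_\alpha\proj{\psi_\alpha}$ into pure states and real numbers $z_\alpha$ such that the probability measure $\nu$ defined by
\[
\int g\dd\nu=\sum_\alpha\pi_\alpha\langle\psi_\alpha,g(Y_i-z_\alpha)\psi_\alpha\rangle
\]
satisfies
\begin{equation}\label{moments}
\int x^2\dd\nu\le\ell\int x\dd\nu,\qquad\int e^{-\tau_ix/\ep}\dd\nu\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Take $i=1$ and $L=\tau_1\ell$. Write $C=C'+\Id\otimes B$ with $0\le C'\le L\,\Id$. Equation \eqref{opt1} becomes
\[
\wh\omega=e^{-(W+C')/\ep},\qquad W=\tau_1Y_1\oplus Q,\qquad Q=\tau_2Y_2+B-\wh\Phi\,\Id .
\]
Let $(v_k)$ be an orthonormal eigenbasis of $W+C'$, with eigenvalues $\lambda_k$. Then
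\begin{equation}\label{eigen}
(W-\lambda_k+L)v_k=(L-C')v_k .
\end{equation}
Define $\nu$ by
\[
\int g\dd\nu=\sum_ke^{-\lambda_k/\ep}\Big\langle v_k,\,g\Big(\frac{W-\lambda_k+L}{\tau_1}\Big)v_k\Big\rangle .
\]
By \eqref{eigen} and the inequality $(L-C')^2\le L(L-C')$,
\[
\tau_1^2\int x^2\dd\nu=\Tr[\wh\omega(L-C')^2]\le L\Tr[\wh\omega(L-C')]=L\tau_1\int x\dd\nu .
\]
By the monotonicity of $\Tr\exp$,
\[
\int e^{-\tau_1x/\ep}\dd\nu=\Tr e^{-(W+L)/\ep}\le\Tr e^{-(W+C')/\ep}=1 .
\]

It remains to put $\nu$ in the required form. Expand $v_k=\sum_l\psi_{kl}\otimes w_l$ in an orthonormal basis with $Qw_l=q_lw_l$. Then
\[
\wh\omega_1=\sum_{k,l}e^{-\lambda_k/\ep}\proj{\psi_{kl}},\qquad
\int g\dd\nu=\sum_{k,l}e^{-\lambda_k/\ep}\langle\psi_{kl},g(Y_1-z_{kl})\psi_{kl}\rangle,
\]
where $z_{kl}=(\lambda_k-q_l-L)/\tau_1$. Normalizing the nonzero vectors $\psi_{kl}$ gives the decomposition.
\end{proof}

Before combining the two lemmas, we note that the function $\log Z$ from \eqref{kappa} is strictly convex and tends to $+\infty$ at both ends of $(0,\infty)$. We denote its minimizer by $\lambda_*$, so that $\log\kappa=\log Z(\lambda_*)-k_0$.

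\begin{proposition}[Dimension-free bound]\label{prop:upper}
Let $\wh\omega$ be as in Proposition \ref{prop:dual}. Fix $i\in\{1,2\}$ and suppose that $\osc_iC\le\tau_i\ell$. Then
\begin{equation}\label{up1}
\Delta(\wh\omega_i\|\rho_i)\le\log(4+\ell).
\end{equation}
Moreover, for every $\theta>0$ there is $\ell_0>0$, depending only on $\theta$, such that
\begin{equation}\label{up2}
\Delta(\wh\omega_i\|\rho_i)\le\log(\kappa\ell)+\theta\qquad\text{whenever }\ \ell\ge\ell_0(1+\ep/\tau_i).
\end{equation}
\end{proposition}

\begin{proof}
Take the decomposition of Lemma \ref{lem:apriori}. By \eqref{opt2},
\[
\rho_i=\sum_\alpha\pi_\alpha\Lambda_{e^{Y_i}}(\proj{\psi_\alpha}),\qquad
\wh D(\wh\omega_i\|\rho_i)=\sum_\alpha\pi_\alpha\langle\psi_\alpha,Y_i\psi_\alpha\rangle .
\]
Use the joint convexity of $D$, and apply Lemma \ref{lem:pure} to $\psi_\alpha$ with the function $\phi(\cdot-z_\alpha)$. For all $F$ and $\phi$ as in that lemma, we get
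\begin{equation}\label{master}
\Delta(\wh\omega_i\|\rho_i)\le\int\phi\dd\nu+\|f\|_2^2\int e^{-\phi}+\int b_F+\delta\|b_F\|_1 .
\end{equation}

For \eqref{up1}, take $F$ from Lemma \ref{lem:simple}(a) and
\[
\delta=\frac2{4+\ell},\qquad\phi(x)=\delta\Big|x-\frac\ell2\Big|+\log\frac2{3\delta},
\]
so that $\int e^{-\phi}=3$. The first inequality in \eqref{moments} says that $\int(x-\ell/2)^2\dd\nu\le\ell^2/4$, and hence $\int|x-\ell/2|\dd\nu\le\ell/2$. The right-hand side of \eqref{master} is thus at most
\[
\frac{\delta\ell}2+\log\frac2{3\delta}+1-1+2\delta=1+\log\frac{4+\ell}3\le\log(4+\ell).
\]

For \eqref{up2}, take $F$ from Lemma \ref{lem:extremal}(a). For $N\ge2$, define
\[
q_N(y)=\begin{cases}-Ny,&y\le0,\\ \lambda_*\,y\,(\min\{y,N\}-1),&y\ge0,\end{cases}
\qquad Z_N=\int_\R e^{-q_N}.
\]
By dominated convergence, $Z_N\to Z(\lambda_*)$. Fix $N$ with $\log Z_N\le\log Z(\lambda_*)+\theta/2$, and let $c_N$ be the Lipschitz constant of $q_N$. For $\ell>c_N$, put $\phi(x)=q_N(x/\ell)+\log(\ell Z_N)$. Then $\int e^{-\phi}=1$, and we may take $\delta=c_N/\ell$.

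Write $y_-=\max\{-y,0\}$. We have $q_N(y)\le\lambda_*y(y-1)+Ny_-$ and $x_-\le(\ep/\tau_i)e^{-\tau_ix/\ep}$, so \eqref{moments} gives $\int q_N(x/\ell)\dd\nu\le N\ep/(\tau_i\ell)$. Now \eqref{master} yields
\[
\Delta(\wh\omega_i\|\rho_i)\le\log(\ell Z_N)-k_0+\frac{N\ep/\tau_i+c_N\|b_F\|_1}{\ell}.
\]
The last term is at most $\theta/2$ once $\ell_0$ is large enough.
\end{proof}

\subsection{Lower bounds}

A large defect occurs for a pure state that is spread over many eigenvalues of $\log\rho$. The next proposition makes this quantitative, with the same constant $k_0$ as above.

\begin{proposition}\label{prop:lower}
Let $h>0$, and let $p$ be a probability vector with positive entries on a finite set $I\subset\Z$. On $\mathbb C^I$, let $\psi=(\sqrt{p_j})_{j\in I}$, and let $\rho$ be a positive multiple of $\operatorname{diag}(p_je^{-jh})$. Then
\begin{align}
\Delta(\proj\psi\,\|\,\rho)&\ge\Ent(p)-\log(1+\pi^2/h),\label{low1}\\
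\Delta(\proj\psi\,\|\,\rho)&\ge\Ent(p)+\log h-k_0-h-\sqrt h .\label{low2}
\end{align}
\end{proposition}

\begin{proof}
We may assume that $\rho=\operatorname{diag}(p_je^{-jh})$. With $\bar x=\sum_jp_j\,jh$, we then have $D(\proj\psi\|\rho)=\Ent(p)+\bar x$.

Let $E$ be one of the lower profiles of Lemmas \ref{lem:simple} and \ref{lem:extremal}. Its autocorrelation is positive, even, and decreasing on $[0,\infty)$. Hence
\[
\sum_{j\in\Z}\Theta_E(jh)\le N:=\Theta_E(0)+\frac1h\int\Theta_E,
\]
and the symmetric matrix $\Theta=(\Theta_E((j-l)h))_{j,l\in I}$ has norm at most $N$. For $r\in\R$, let $\varphi_r=(\sqrt{p_j}\,E(jh-r))_{j\in I}$. Comparing entries, we find
\[
\int_\R e^{-r}\proj{\varphi_r}\dd r=\rho^{1/2}\Theta\rho^{1/2}\le N\rho .
\]
Let $B>0$. Apply \eqref{logint} to $B^{-1}$, and use \eqref{square} with $S=B^{-1/2}$ and $g=B^{1/2}\varphi_r$. This gives
\begin{align*}
\langle\psi,(\log B)\psi\rangle&\le\int_\R\Big(e^{-r}\langle\varphi_r,B\varphi_r\rangle+\|\psi-\varphi_r\|^2-\one_{\{r<0\}}\Big)\dd r\\
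&\le N\Tr[\rho B]+\bar x+\int b_E .
\end{align*}
Replacing $B$ by $B/N$ and taking the supremum in \eqref{measured}, we obtain $\wh D(\proj\psi\|\rho)\le\bar x+\log N+1+\int b_E$. Equivalently,
\[
\Delta(\proj\psi\,\|\,\rho)\ge\Ent(p)-\log N-1-\int b_E .
\]
For $E=E_0$ this is \eqref{low1}. For the profile of Lemma \ref{lem:extremal}(b) with $\eta=h$, we have $N=h^{-1}e^{h/2}\big(1+\sqrt{h/(8\pi)}\big)\le h^{-1}e^{h+\sqrt h}$, and \eqref{low2} follows.
\end{proof}

\section{The worst-case duality gap}\label{sec:worst}

\subsection{Construction of extremal costs}

Our examples have costs of the form $C=C_1\oplus C_2$, so we first work on a single space $\cH$. Given $\ep,\tau>0$, an operator $\rho>0$ and a cost $C\in\rmH(\cH)$, consider the functional on states
\[
J_0(\gamma)=\Tr[C\gamma]-\ep\Ent(\gamma)+\tau D(\gamma\|\rho),
\]
and let $\wh J_0$ be its version with $\wh D$. Let $G_\tau(d,L)$ be the supremum of $\inf J_0-\inf\wh J_0$ over all such data with $\dim\cH\le d$ and $\osc C\le L$.

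If $C=C_1\oplus C_2$, then $\osc_iC\le\osc C_i$. By subadditivity of the entropy, replacing $\omega$ by $\omega_1\otimes\omega_2$ increases neither $J$ nor $\wh J$. Both $\Phi$ and $\wh\Phi$ therefore split into two one-space problems, and
\begin{equation}\label{split}
T\log R^*(d_1,d_2;L_1,L_2)\ge G_{\tau_1}(d_1,L_1)+G_{\tau_2}(d_2,L_2).
\end{equation}

The following lemma provides a cost of rank one for which a prescribed pure state is almost optimal.

\begin{lemma}\label{lem:cost}
Let $\ep,\tau>0$, let $X>0$ be an operator on a finite-dimensional space, and let $\psi$ be a unit vector. Put
\[
\rho=e^{-X/\tau},\qquad C=-\frac{X\proj\psi X}{\langle\psi,X\psi\rangle}.
\]
Then $\osc C\le\langle\psi,X^2\psi\rangle/\langle\psi,X\psi\rangle$ and $\Tr e^{-s(X+C)}\le1+\Tr e^{-sX}$ for every $s>0$. Moreover,
\begin{equation}\label{onegap}
\inf J_0-\inf\wh J_0\ge\tau\Delta(\proj\psi\,\|\,\rho)-(\ep+\tau)\log\big(1+\Tr e^{-X/(\ep+\tau)}\big).
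\end{equation}
\end{lemma}

\begin{proof}
The first bound is the norm of the rank-one operator $-C\ge0$. By the Cauchy--Schwarz inequality, $X+C\ge0$. With eigenvalues in increasing order, interlacing gives $\lambda_{j+1}(X+C)\ge\lambda_j(X)$. These two facts prove the trace bound.

Since $J_0(\gamma)=\Tr[(X+C)\gamma]-(\ep+\tau)\Ent(\gamma)$, the Gibbs variational principle gives
\[
\inf J_0=-(\ep+\tau)\log\Tr e^{-(X+C)/(\ep+\tau)}\ge-(\ep+\tau)\log\big(1+\Tr e^{-X/(\ep+\tau)}\big).
\]
On the other hand, $(X+C)\psi=0$. Thus $J_0(\proj\psi)=0$ and $\wh J_0(\proj\psi)=-\tau\Delta(\proj\psi\|\rho)$, which proves \eqref{onegap}.
\end{proof}

\begin{proposition}\label{prop:examples}
Let $\ep,\tau>0$, $d\in\N\cup\{\infty\}$ and $L\in[0,\infty]$. Then
\begin{itemize}
\item[(a)] $G_\tau(d,\infty)\ge\tau\log d$;
\item[(b)] $G_\tau(d,L)\ge\tau\log\min\{d,4+L/\tau\}-\tau\log56-\ep$;
\item[(c)] $\displaystyle\liminf_{L\to\infty}\big(G_\tau(\infty,L)-\tau\log(\kappa L/\tau)\big)\ge0$.
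\end{itemize}
\end{proposition}

\begin{proof}
Let $p$ be uniform on $\{1,\dots,n\}$, let $\psi=(\sqrt{p_j})$, and let $X=\operatorname{diag}(\tau hj)$. Lemma \ref{lem:cost} and \eqref{low1} give, for all $n\in\N$ and $h>0$,
\begin{equation}\label{ladder}
G_\tau(n,\tau hn)\ge\tau\log n-\tau\log\Big(1+\frac{\pi^2}h\Big)+(\ep+\tau)\log\big(1-e^{-\tau h/(\ep+\tau)}\big).
\end{equation}

(a) Let $h\to\infty$ in \eqref{ladder}, for each finite $n\le d$.

(b) By (a), we may assume that $\ell=L/\tau$ is finite. Choose
\[
h=2+\frac{2\ep}\tau,\qquad n=\min\big\{d,\max\{1,\lfloor\ell/h\rfloor\}\big\}.
\]
Then $G_\tau(d,L)$ is at least the right-hand side of \eqref{ladder}. Indeed, $\tau hn\le L$ if $n\ge2$, while the right-hand side is negative if $n=1$. Also $\min\{d,4+\ell\}\le4hn$: this is clear if $n=d$, and otherwise $4+\ell\le2h+(n+1)h\le4hn$. Since $4h(1+\pi^2/h)\le48\,e^{\ep/(6\tau)}$, we obtain
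\[
G_\tau(d,L)\ge\tau\log\min\{d,4+\ell\}-\tau\log\frac{48}{1-e^{-2}}-\ep\Big(\frac16+\log\frac1{1-e^{-2}}\Big).
\]
Here $48/(1-e^{-2})<56$, and the last bracket is less than $1$.

(c) Let $w$ be a continuous positive probability density on an interval $[\alpha,\beta]\subset(0,\infty)$ such that
\begin{equation}\label{wcond}
\int y^2w(y)\dd y<\int y\,w(y)\dd y .
\end{equation}
Fix $h>0$. For large $\ell=L/\tau$, put $y_j=jh/\ell$ and $I=\{j\in\Z:y_j\in[\alpha,\beta]\}$, and define
\begin{equation}\label{example}
p_j=\frac{w(y_j)}{\sum_{l\in I}w(y_l)},\qquad\psi=(\sqrt{p_j})_{j\in I},\qquad X=\operatorname{diag}\big(Ly_j-\tau\log w(y_j)\big)_{j\in I}.
\end{equation}
Then $e^{-X/\tau}$ is a multiple of $\operatorname{diag}(p_je^{-jh})$. As $L\to\infty$, we have $X\ge\alpha L-O(1)$ and $|I|=O(L)$, so $X>0$ and $\Tr e^{-X/(\ep+\tau)}\to0$. Convergence of Riemann sums gives
\[
\frac{\langle\psi,X^2\psi\rangle}{L\langle\psi,X\psi\rangle}\longrightarrow\frac{\int y^2w}{\int yw}<1,\qquad
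\Ent(p)=\log\frac\ell h+\Ent(w)+o(1).
\]
The cost of Lemma \ref{lem:cost} thus has oscillation at most $L$ when $L$ is large, and \eqref{low2} gives
\begin{equation}\label{exampledefect}
\Delta(\proj\psi\,\|\,e^{-X/\tau})\ge\log\ell+\Ent(w)-k_0-h-\sqrt h-o(1).
\end{equation}

In view of \eqref{onegap}, and since $h$ is arbitrary, it remains to show that $\Ent(w)$ can be arbitrarily close to $\log Z(\lambda_*)$. For $\lambda>\lambda_*$, the density $w_\lambda(y)=e^{\lambda y(1-y)}/Z(\lambda)$ on $(0,\infty)$ satisfies
\[
\int y(1-y)w_\lambda=(\log Z)'(\lambda)>0,\qquad\Ent(w_\lambda)=\log Z(\lambda)-\lambda(\log Z)'(\lambda).
\]
Its normalized restriction to $[\alpha,\beta]$ satisfies \eqref{wcond} for small $\alpha$ and large $\beta$, and the entropy of this restriction tends to $\Ent(w_\lambda)$ as $\alpha\to0$ and $\beta\to\infty$. Finally, $\Ent(w_\lambda)\to\log Z(\lambda_*)$ as $\lambda\downarrow\lambda_*$.
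\end{proof}

\subsection{Sharp bounds for the gap}

The upper and lower estimates can now be matched.

\begin{theorem}[Worst-case duality gap]\label{thm:main}
Let $\ep,\tau_1,\tau_2>0$ and $T=\ep+\tau_1+\tau_2$. Let $R^*(d_1,d_2;L_1,L_2)$ be the supremum of the ratio \eqref{ratio} over finite-dimensional spaces with $\dim\cH_i\le d_i$, positive definite marginals, and Hermitian costs with $\osc_iC\le L_i$.
\begin{itemize}
\item[(i)] For all $d_i\in\N\cup\{\infty\}$ and $L_i\in[0,\infty]$,
\[
\frac1{56}\prod_{i=1}^2\min\Big\{d_i,4+\frac{L_i}{\tau_i}\Big\}^{\tau_i/T}\le R^*(d_1,d_2;L_1,L_2)\le\prod_{i=1}^2\min\Big\{d_i,4+\frac{L_i}{\tau_i}\Big\}^{\tau_i/T}.
\]
\item[(ii)] For all $d_1,d_2\in\N$,
\[
R^*(d_1,d_2;\infty,\infty)=d_1^{\tau_1/T}d_2^{\tau_2/T}.
\]
\item[(iii)] With $\ep,\tau_1,\tau_2$ fixed and $\kappa$ given by \eqref{kappa},
\[
\lim_{L_1,L_2\to\infty}R^*(\infty,\infty;L_1,L_2)\prod_{i=1}^2\Big(\frac{\kappa L_i}{\tau_i}\Big)^{-\tau_i/T}=1 .
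\]
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{sandwich}, $T\log R\le\sum_i\tau_i\Delta(\wh\omega_i\|\rho_i)$. Bounding each defect by the smaller of \eqref{pinch} and \eqref{up1} gives the upper bounds in (i) and (ii). Bounding each defect by \eqref{up2} shows that the upper limit in (iii) is at most $e^\theta$ for every $\theta>0$.

For the lower bounds, insert Proposition \ref{prop:examples} into \eqref{split}. Part (a) gives (ii), and part (c) gives (iii). Part (b) gives (i), because $(\tau_1+\tau_2)\log56+2\ep\le T\log56$.
\end{proof}

\begin{remark}
The lower bounds apply to every dual functional covered by Proposition \ref{prop:best}. Note also that (i) determines $R^*$ up to a universal factor, but it does not determine the order of $R^*-1$ in regimes where $R^*$ is close to one.
\end{remark}

\subsection{Tensor powers and a reverse Golden--Thompson inequality}

Although strong duality fails, the affine dual recovers $\Phi$, and hence $\sP$, when the potentials are allowed to act on many copies.

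\begin{corollary}[Duality in the limit of many copies]\label{cor:copies}
Let $\ep,\tau_i,\rho_i,C$ be as in \eqref{primal}. Let $\sA_n$ and $M_n$ be the quantities $\sA$ and $M$ for the marginals $\rho_i^{\otimes n}$ and the cost $C^{(n)}=\sum_{k=1}^nC_{[k]}$, where $C_{[k]}$ is $C$ acting on the $k$-th copy of $\cH_1\otimes\cH_2$. Then
\[
0\le\frac1n\log\frac{M_n-\sA_n}T-\log\frac{M-\sP}T\le\frac1n\sum_{i=1}^2\frac{\tau_i}T\log\Big(4+\frac{n\osc_iC}{\tau_i}\Big).
\]
\end{corollary}

\begin{proof}
The operator $(\Gamma^\star)^{\otimes n}$ solves \eqref{EL} for the $n$-copy data, so it is the primal minimizer for those data. Its trace is $((M-\sP)/T)^n$. The middle expression is therefore $\frac1n\log R$ for the $n$-copy data. Since $\osc_iC^{(n)}\le n\osc_iC$, Theorem \ref{thm:main}(i) applies.
\end{proof}

Our last result is the case $\dim\cH_2=1$, $\ep\to0^+$, written as a trace inequality. By the Golden--Thompson inequality and the monotonicity of $\Tr\exp$, the infimum below is at least $\Tr e^{H+K}$; compare \cite{CL}.

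\begin{corollary}[Reverse Golden--Thompson inequality]\label{cor:GT}
For $\ell\ge0$, let $c(\ell)$ be the smallest constant such that
\[
\inf_{K'\ge K}\Tr[e^He^{K'}]\le c(\ell)\Tr e^{H+K}
\]
for all Hermitian matrices $H,K$ of any common size with $\osc K\le\ell$. Then $c(\ell)\le4+\ell$, and $c(\ell)/\ell\to\kappa$ as $\ell\to\infty$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:dual} with $\cH_2=\mathbb C$, $\rho_1=e^H$, $\rho_2=1$, $C=-K$, $\tau_1=\tau_2=1$ and $\ep\le1$. Then $Y_2=0$, and \eqref{opt1} shows that
\[
K':=Y_1-\wh\Phi\,\Id=K-\ep\log\wh\omega\ge K .
\]
By \eqref{opt2}, \eqref{sandwich} and the Gibbs variational principle,
\[
\Tr[e^He^{K'}]=e^{-\wh\Phi}\le e^{\Delta(\wh\omega_1\|\rho_1)}e^{-\Phi}=e^{\Delta(\wh\omega_1\|\rho_1)}\big(\Tr e^{(H+K)/(1+\ep)}\big)^{1+\ep}.
\]
We use Proposition \ref{prop:upper} and let $\ep\to0^+$. This gives $c(\ell)\le4+\ell$ and $\limsup c(\ell)/\ell\le\kappa$.

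For the converse, take $\psi$ and $X$ from \eqref{example} with $\tau=1$ and $L=\ell$. Let $H=-X$ and $K=-C$, with $C$ as in Lemma \ref{lem:cost}. For large $\ell$ we have $\osc K\le\ell$ and $\Tr e^{H+K}\le1+o(1)$. If $K'\ge K$, the choice $B=e^{K'}/\Tr[e^He^{K'}]$ in \eqref{measured} yields
\[
\log\Tr[e^He^{K'}]\ge\langle\psi,K\psi\rangle-\wh D(\proj\psi\,\|\,e^H)=\Delta(\proj\psi\,\|\,e^H),
\]
since $\langle\psi,K\psi\rangle=\langle\psi,X\psi\rangle=D(\proj\psi\|e^H)$. Now \eqref{exampledefect}, with $h\to0$ and $\Ent(w)\to\log Z(\lambda_*)$, gives $\liminf c(\ell)/\ell\ge\kappa$.
\end{proof}

\end{document}
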